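\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{cor}[pro]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Uniform approximation of Fourier transforms of i.i.d.\ sums]{Infinitely divisible laws and sharp uniform bounds for the Fourier transforms of i.i.d.\ sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantitative Lindeberg CLT of Berckmoes, Lowen and Van Casteren compares Fourier transforms at one frequency at a time, and it cannot be made uniform in the frequency. For sums of $n$ i.i.d.\ random vectors, we determine how much uniformity is regained when the normal law may be replaced by any infinitely divisible law. If the summands take at most $d\ge2$ values, the worst uniform error is of exact order $\min\{1,(d/n)^{2/3}\}$ in every dimension, whereas the worst error in total variation tends to zero if and only if $d=o(n^{2/3})$. For a Baire generic law on a cube, the two errors equal $1$ and $1-1/e$ for every $n$. No law has larger ones.
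\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Two sequences of Fourier transforms can be compared in two ways. One may fix the frequency, pass to the limit, and only then look for the worst frequency. This measures a defect of weak convergence. One may also look for the worst frequency first. This is what we call a \emph{uniform} comparison, and it is sensitive to the arithmetic of the underlying laws. When a uniform comparison with the normal law fails, the fault may lie with the normal law, which has no arithmetic at all, or with the very idea of approximating a sum by a limit law. Our purpose is to separate these two possibilities.

We first recall the setting. An \emph{$N$-dimensional standard triangular array} ($N$-STA) is a family $\{\Xi_{n,k}\}_{1\le k\le n}$ of centered random vectors in $\R^N$, independent within each row, whose row sums $\Sigma_n$ have covariance matrix $I_{N\times N}$. It is \emph{infinitesimal} if $\max_k\PP[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$, and its \emph{Lindeberg index} (\cite{BLV13}, \cite{BLV}) is
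\[
\Lin(\{\Xi_{n,k}\})=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right].
\]
Write $\phi_{\mathrm H}$ for the Fourier transform of a random vector $\mathrm H$, and let $\Xi$ be standard normal. Berckmoes, Lowen and Van Casteren proved the following in \cite{BLV}.

\begin{thm}[Quantitative Lindeberg CLT]\label{thm:BLV}
Every infinitesimal $N$-STA satisfies
\begin{equation}\label{eq:BLV}
\sup_{t\in\R^N}\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\le2\Lin(\{\Xi_{n,k}\}).
\end{equation}
\end{thm}

They stress that the constant is independent of $N$. They also observe that the supremum and the limit cannot be exchanged: normalized sums of random signs have Lindeberg index $0$, but $|\cos^n(t/\sqrt n)|$ keeps returning to $1$.

Both the right-hand side of \eqref{eq:BLV} and this counterexample are caused by the choice of $\Xi$. Let $\mathrm H_n$ follow the classical accompanying infinitely divisible law, so that $\phi_{\mathrm H_n}=\exp\sum_k(\phi_{\Xi_{n,k}}-1)$. For an infinitesimal array,
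\[
|\phi_{\mathrm H_n}(t)-\phi_{\Sigma_n}(t)|\le\sum_k|\phi_{\Xi_{n,k}}(t)-1|^2\le\tfrac12|t|^2\max_k|\phi_{\Xi_{n,k}}(t)-1|\to0,
\]
whatever the Lindeberg index. Moreover, infinitely divisible laws can live on a lattice, and the example of random signs is removed by the following result of Presman \cite{Pr}. We write $\mathcal D$ for the class of infinitely divisible laws and $v(\mu,D)=\sup_A|\mu(A)-D(A)|$ for the total variation distance.

\begin{thm}[Presman]\label{thm:Presman}
There are absolute constants $c,C>0$ such that
\[
cn^{-2/3}\le\sup_{0\le p\le1}\ \inf_{D\in\mathcal D}v(\Bin(n,p),D)\le Cn^{-2/3}.
\]
\end{thm}

One is thus led to ask whether \eqref{eq:BLV} can be improved to
\begin{equation}\label{eq:question}
\lim_{n\to\infty}\sup_{t\in\R^N}|\phi_{\mathrm H_n}(t)-\phi_{\Sigma_n}(t)|=0
\end{equation}
with suitable infinitely divisible $\mathrm H_n$, at least when the entries of each row are identically distributed. For distribution functions on the line, the corresponding statement is Kolmogorov's uniform limit theorem \cite{K}. Binomial and multinomial laws were studied from this point of view by Meshalkin \cite{Me}, and Arak showed that the worst error over all laws has order $n^{-2/3}$ (see \cite{AZ}). For total variation the statement is false, as Zaitsev showed in \cite{Z}.

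\begin{thm}[Zaitsev]\label{thm:Zaitsev}
There are a law $F$ on $\R$ and a constant $c>0$ such that every convolution power of $F$ is at total variation distance at least $c$ from $\mathcal D$.
\end{thm}

We show that \eqref{eq:question} holds for all such arrays with at most $d_n$ values in row $n$ exactly when $d_n=o(n)$, and we find the order of the worst error, again with constants independent of $N$ (Theorem \ref{thm:rate}). With no restriction on the values, \eqref{eq:question} fails by the largest possible margin, and the same examples give the best constant in Theorem \ref{thm:Zaitsev} (Theorem \ref{thm:generic}). In total variation the critical number of values is $n^{2/3}$ instead of $n$ (Theorem \ref{thm:TV}).

All three lower bounds come from one conflict. If the values of the summands are rationally independent, their sum records how often each value occurred. An infinitely divisible approximant must assign a drift to each of these counts. The drift is additive, but the drift needed for the total count is not the sum of the drifts which the separate counts can tolerate.

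\section{Formulation of the main results}

Products and powers of measures are convolutions, $\bar F$ is the reflection of $F$ in the origin, and $\hat\mu(t)=\int e^{i\langle t,x\rangle}d\mu(x)$. For a finite measure $\nu$ of mass $|\nu|$, let $\CP(\nu)=e^{-|\nu|}\sum_{k\ge0}\nu^k/k!$ be the compound Poisson law. The letters $c,C$ stand for positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ are absolute as well. For laws $\mu,D$ on $\R^N$ put
\[
\chi(\mu,D)=\sup_{t\in\R^N}|\hat\mu(t)-\hat D(t)|,\qquad
\Delta_\rho(\mu)=\inf_{D\in\mathcal D}\rho(\mu,D)\quad(\rho\in\{\chi,v\}).
\]
Clearly $\chi\le2v$. Statement \eqref{eq:question} says that $\Delta_\chi(\Sigma_n)\to0$, where we identify a random vector with its law.

\begin{pro}\label{pro:basic}
Neither $\Delta_\chi$ nor $\Delta_v$ increases under an affine map. For every law $\mu$,
\[
\Delta_\chi(\mu)\le1\qquad\text{and}\qquad\Delta_v(\mu)\le1-1/e.
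\]
\end{pro}

\begin{proof}
Affine maps preserve infinite divisibility and do not increase $\chi$ or $v$. Given $\eta>0$, choose a ball around $0$ on which $|\hat\mu-1|\le\eta$, and a centered normal law $D$ with $\hat D\le\eta$ outside this ball. Then $\chi(\mu,D)\le1+\eta$. Finally, $\CP(\mu)\ge\mu/e$.
\end{proof}

Let $\mathcal P_d(\R^N)$ be the set of laws carried by at most $d$ points. The next three theorems are proved in Sections \ref{sec:rate}, \ref{sec:generic} and \ref{sec:TV}.

\begin{thm}\label{thm:rate}
For all $N,n\ge1$ and $d\ge2$,
\[
c\min\left\{1,(d/n)^{2/3}\right\}\le\sup_{F\in\mathcal P_d(\R^N)}\Delta_\chi(F^n)\le C\min\left\{1,(d/n)^{2/3}\right\}.
\]
\end{thm}

\begin{thm}\label{thm:generic}
Give the set of laws on $[-1,1]^N$ the weak topology. It has a dense $G_\delta$ subset whose members $F$ satisfy
\[
\Delta_\chi(F^n)=1\quad\text{and}\quad\Delta_v(F^n)=1-1/e\qquad\text{for every }n\ge1.
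\]
\end{thm}

\begin{thm}\label{thm:TV}
For all $N,n\ge1$ and $d\ge2$,
\[
c\min\left\{1,d^3/n^2\right\}\le\sup_{F\in\mathcal P_d(\R^N)}\Delta_v(F^n)\le C\left(d^3/n^2\right)^{1/4}.
\]
\end{thm}

In the language of triangular arrays they read as follows.

\begin{cor}\label{cor:STA}
\textup{(a)} There are bounded i.i.d.\ random vectors $X_k$ such that $\Xi_{n,k}=X_k/\sqrt n$ is an $N$-STA with Lindeberg index $0$ and
\[
\sup_{t\in\R^N}|\phi_{\mathrm H}(t)-\phi_{\Sigma_n}(t)|\ge1
\]
for every $n$ and every infinitely divisible $\mathrm H$.

\textup{(b)} Let $d_n\ge N+1$ be integers, and consider the $N$-STA's whose $n$-th row consists of i.i.d.\ vectors with at most $d_n$ values. All of them satisfy $\Delta_\chi(\Sigma_n)\to0$ if and only if $d_n=o(n)$. All of them satisfy $\Delta_v(\Sigma_n)\to0$ if and only if $d_n=o(n^{2/3})$.
\end{cor}

\begin{proof}
The laws on the cube with nonsingular covariance form a nonempty open set, so Theorem \ref{thm:generic} applies to one of them. Standardizing it gives (a). Sufficiency in (b) follows from the upper bounds above. For necessity, take for each $n$ a law in $\mathcal P_{d_n}(\R)$ which attains at least half of the relevant supremum. It is nondegenerate. After splitting atoms if there are fewer than $N+1$, we can append coordinates to make it the first marginal of a law in $\mathcal P_{d_n}(\R^N)$ with nonsingular covariance. Now standardize and use Proposition \ref{pro:basic}.
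\end{proof}

\noindent{\bf Remarks.} (1) The positive statements in Corollary \ref{cor:STA}(b) require nothing of the Lindeberg index. For $d=2$ the upper bound in Theorem \ref{thm:rate} follows from Theorem \ref{thm:Presman}. The point of Theorem \ref{thm:rate} is the joint dependence on $d$ and $n$.

(2) By Theorem \ref{thm:generic} and Proposition \ref{pro:basic}, the best constant in Theorem \ref{thm:Zaitsev} is $1-1/e$. This comparison is with the statement of \cite{Z} only, and we do not claim that the use of rationally independent atoms is new. The exponent $2/3$, and the idea of combining an integer shift with a few Poisson jumps to match moments, come from the binomial case (\cite{Me}, \cite{Pr}).

(3) For $n^{2/3}\le d=o(n)$, approximation is always possible uniformly in the frequency, but not always in total variation. Theorem \ref{thm:TV} identifies the threshold only. We do not determine the exact order of the error below it.

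\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

By Proposition \ref{pro:basic}, lower bounds need only be proved for $N=1$. We start with a classical consequence of Bochner--Fej\'er summation. A \emph{character} is any homomorphism into the unit circle, continuous or not.

\begin{lem}\label{lem:Fejer}
Let $\sigma$ be a finite signed measure on $\R$, $G$ a countable subgroup of $\R$ and $\gamma$ a character of $G$. Then $|\sum_{x\in G}\gamma(x)\sigma\{x\}|\le\sup_t|\hat\sigma(t)|$.
\end{lem}

\begin{proof}
By exhaustion we may assume that $G$ is finitely generated, hence free with a basis $g_1,\dots,g_r$. Write $\gamma(g_j)=e^{i\alpha_j}$ and put $K(t)=\prod_jK_M(\alpha_j-tg_j)\ge0$, where $K_M$ is the Fej\'er kernel. The mean of $e^{-itx}\hat\sigma(t)$ over $[-T,T]$ tends to $\sigma\{x\}$ as $T\to\infty$. So $K$ has limiting mean $1$, and $K\hat\sigma$ has limiting mean
\[
\sum_{l\in\Z^r}\ \prod_j(1-|l_j|/M)_+\ \gamma\Big(\sum_jl_jg_j\Big)\,\sigma\Big\{\sum_jl_jg_j\Big\}.
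\]
The modulus of this sum is therefore at most $\sup|\hat\sigma|$. Let $M\to\infty$.
\end{proof}

Fix reals $x_1,\dots,x_d$ which are linearly independent over $\Q$, and identify the group $\Gamma$ which they generate with $\Z^d$. Our examples are the laws
\[
F_{d,p}=(1-dp)\delta_0+p\sum_{j=1}^d\delta_{x_j},\qquad 0<dp\le\tfrac12.
\]
Under $F_{d,p}^n$ each coordinate is $\Bin(n,p)$, and the sum of the coordinates is $\Bin(n,dp)$. By Lemma \ref{lem:Fejer}, a homomorphism $\Gamma\to\Z$ does not increase the distance $\chi$ between laws on $\Gamma$.

We shall use Doeblin's theorem that an infinitely divisible law with an atom has the form $\delta_a\CP(\nu)$ with $\nu$ finite (\cite[Theorem 27.4]{Sa}). We call $a$ its \emph{drift}.

\begin{lem}\label{lem:reduce}
Let $\mu$ be a law on $\Gamma$, $D\in\mathcal D$ and $\rho\in\{\chi,v\}$. If $\rho(\mu,D)\le\epsilon<1/4$, then $\rho(\mu,\delta_a\CP(\nu'))\le5\epsilon$ for some $a\in\Gamma$ and some finite measure $\nu'$ on $\Gamma$.
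\end{lem}

\begin{proof}
In both cases $D(\Gamma)\ge1-\epsilon$; for $\chi$ use Lemma \ref{lem:Fejer} with $\gamma=1$. Hence $D=\delta_a\CP(\nu)$. Let $\nu_1$ be a multiple of $\nu|_{\R\setminus\Gamma}$ with mass $\theta=\min\{\nu(\R\setminus\Gamma),1/2\}$. The law $\CP(\nu_1)$ gives mass at most $1-\theta e^{-\theta}$ to $\Gamma$, and at most $1-e^{-\theta}$ to any other coset. It is a convolution factor of $D$, so $1-\epsilon\le1-\theta e^{-\theta}$. Thus $\theta\le2\epsilon<1/2$, which means that $\nu(\R\setminus\Gamma)\le2\epsilon$. The law $D'=\delta_a\CP(\nu|_\Gamma)$ then satisfies $v(D,D')\le2\epsilon$. In particular $D'(\Gamma)>0$, and so $a\in\Gamma$.
\end{proof}

The next lemma bounds the drift of an approximant of a binomial law from both sides.

\begin{lem}\label{lem:drift}
Let $p\le1/2$, $m=np\ge1$ and $\tau=2\pi/\lceil20\sqrt m\,\rceil$. Let $f$ and $g$ be the Fourier transforms of $\Bin(n,p)$ and of $\delta_a\CP(\nu)$, where $a\in\Z$ and $\nu$ lives on $\Z$. Suppose that $\sup|f-g|\le1/4$, and put $\eta=\max_{l=1,2}|f(l\tau)-g(l\tau)|$. Then
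\begin{equation}\label{eq:drift}
c\,np^2-Cm\eta\le a\le Cm^2(\eta+p).
\end{equation}
\end{lem}

\begin{proof}
Note that $\tau\le\pi/10$ and that $\tau^2$ is comparable to $1/m$. Put
\[
\psi(t)=iat+\int(e^{ikt}-1)\,d\nu(k),\qquad\psi_0(t)=n\log(1+p(e^{it}-1)).
\]
For $|t|\le2\tau$ we have
\begin{equation}\label{eq:flarge}
mt^2\le\tfrac12\qquad\text{and}\qquad|f(t)|^2\ge1-mt^2\ge\tfrac12.
\end{equation}
So $|g/f-1|\le1/2$ on this interval, and by continuity $\psi-\psi_0$ is the principal logarithm of $g/f$ there. Hence $|\psi(l\tau)-\psi_0(l\tau)|\le4\eta$ for $|l|\le2$.

For a trigonometric polynomial $R(k)=\sum_{|l|\le2}r_le^{il\tau k}$ with $R(0)=0$, let $\Lambda_R(\psi)=\sum_lr_l\psi(l\tau)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_R(\psi)=aR'(0)+\int R\,d\nu.
\end{equation}
We apply this to $R=P$ and $R=P^2$, where
\[
P(k)=\cos(\tau/2)-\cos\left((k-\tfrac12)\tau\right).
\]
We have $P(0)=P(1)=0$ and $P'(0)=-\tau\sin(\tau/2)$. Since $2\pi/\tau$ is an integer, each value of $P$ on $\Z$ is either $0$ or at least $\cos(\tau/2)-\cos(3\tau/2)\ge c/m$.

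Let $w=e^{i\tau}-1=i|w|e^{i\tau/2}$. Then $\psi_0(\tau)$ differs from $mw-\frac12np^2w^2$ by at most $n(p|w|)^3$, so
\[
-\Lambda_P(\psi_0)=\re\left(e^{-i\tau/2}\psi_0(\tau)\right)\ge np^2|w|^2\left(\tfrac12\cos(\tau/2)-p|w|\right)\ge\tfrac14np^2|w|^2.
\]
As $P\ge0$ on $\Z$, \eqref{eq:Lambda} gives $a\tau\sin(\tau/2)\ge\frac14np^2|w|^2-C\eta$. This is the first inequality.

Next, $\psi_0(l\tau)=m(e^{il\tau}-1)+O(p)$ for $|l|\le2$, and $\Lambda_R$ maps $m(e^{it}-1)$ to $mR(1)$. Therefore $|\Lambda_R(\psi)|\le C(\eta+p)$ for $R=P$ and $R=P^2$. Since $(P^2)'(0)=0$, we obtain
\[
\int P\,d\nu\le Cm\int P^2\,d\nu\le Cm(\eta+p).
\]
Inserting this in $a\tau\sin(\tau/2)=\int P\,d\nu-\Lambda_P(\psi)$ yields the second inequality.
\end{proof}

\begin{pro}\label{pro:lower}
There is an absolute constant $\delta\in(0,1/2)$ such that, whenever $1\le d\le\delta n$, some $p$ satisfies $\Delta_\chi(F_{d,p}^n)\ge c(d/n)^{2/3}$.
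\end{pro}

\begin{proof}
Put $m=(\delta n/d)^{1/3}\ge1$, $p=m/n$ and
\[
q=dp=\delta/m^2=\delta^{1/3}(d/n)^{2/3}.
\]
Suppose that $\Delta_\chi(F_{d,p}^n)<\delta q/5$. Lemma \ref{lem:reduce} provides an approximant $\delta_a\CP(\nu)$ on $\Z^d$ with error at most $\delta q$. Apply Lemma \ref{lem:drift} to each coordinate and to the sum of the coordinates. If $\delta$ is small enough, we find
\[
a_j\le Cm^2(\delta q+p)\le2C\delta<1\qquad\text{and}\qquad\sum_ja_j\ge(c-C\delta)nq^2>0.
\]
This is impossible for integers $a_j$.
\end{proof}

We turn to the upper bound. We shall repeatedly use the inequality
\begin{equation}\label{eq:elem}
1-bx\ge\tfrac12(1-x)\qquad(0\le b\le1,\ -1\le x\le1).
\end{equation}
Very rare values are dealt with by a variant of the usual Poisson approximation.

\begin{lem}\label{lem:rare}
If $F=(1-r)F_1+rF_2$, where $F_1,F_2$ are laws and $r\le1/2$, then $\chi\left(F^n,F_1^n\CP(nrF_2\bar F_1)\right)\le Cr$.
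\end{lem}

\begin{proof}
For $f_1,f_2$ in the unit disc we must compare the $n$-th powers of
\[
A=(1-r)f_1+rf_2\qquad\text{and}\qquad B=f_1\exp\left(r(f_2\bar f_1-1)\right).
\]
After a common rotation, $f_1=1-s\in[0,1]$. Put $y=s+r(1-\re f_2)\le2$. Since $|f_2-1|^2\le2(1-\re f_2)$, both $A$ and $B$ equal $1-s+r(f_2-1)+O(ry)$. Furthermore $|B|\le e^{-y+rs}\le e^{-y/2}$, and by \eqref{eq:elem}
\[
1-|A|^2\ge(1-r)^2(1-f_1^2)+2r(1-r)(1-f_1\re f_2)\ge y/4.
\]
Hence $|A^n-B^n|\le Cnry\,e^{-(n-1)y/8}\le Cr$.
\end{proof}

For the other values we trade drift against jumps by means of the identity
\begin{equation}\label{eq:trade}
i\theta+\tfrac1{24}(e^{3i\theta}-1)-\tfrac34(e^{i\theta}-1)+\tfrac38(e^{-i\theta}-1)=O(\theta^4).
\end{equation}

\begin{pro}\label{pro:upper}
Let $\epsilon=(d/n)^{2/3}$ be smaller than a suitable absolute constant. Suppose that $F=\sum_jp_j\delta_{y_j}\in\mathcal P_d(\R^N)$ and that $m_j:=np_j\ge\epsilon^{-1/2}$ for all $j$. Then $\Delta_\chi(F^n)\le C\epsilon$.
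\end{pro}

\begin{proof}
Let $H=\{j:m_j\ge1/\epsilon\}$, let $M$ be the set of remaining indices, and put $r=\sum_Mp_j$. Then
\begin{equation}\label{eq:sizes}
1/n\le d/n=\epsilon^{3/2},\qquad r\le\epsilon^{1/2},\qquad\sqrt{r/n}\le\epsilon.
\end{equation}

\emph{The approximant.} For $j\in M$ put $a_j=\lceil2rm_j\rceil\le3\epsilon^{1/2}m_j$. Define $\gamma=1+O(\epsilon^{1/2})$ by $\gamma\sum_Hm_j=n-\sum_Ma_j$. For $j\in H$ choose integers $a_j$ with $|a_j-\gamma m_j|\le1$ in such a way that $\sum_{H\cup M}a_j=n$. For every $j$,
\begin{equation}\label{eq:aj}
0\le a_j\le3\epsilon m_j^2.
\end{equation}
Let $(\alpha_j,\beta_j)$ be $(\frac{13}{16},\frac5{16})$ on $H$ and $(1-\frac r2,\frac r2)$ on $M$, and set
\[
\nu_{j,3}=\tfrac1{24}a_j,\qquad\nu_{j,1}=\alpha_jm_j-\tfrac34a_j,\qquad\nu_{j,-1}=\tfrac38a_j-\beta_jm_j.
\]
For small $\epsilon$ these numbers lie in $[0,m_j]$, and $\nu_{j,1}\ge m_j/20$. On $H$ we have $\nu_{j,k}=c_km_j+O(1)$, with bounded $c_k$ independent of $j$. Also
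\[
T:=\sum_{j,k}|k|\nu_{j,k}=\sum_H\left(\tfrac12m_j-\tfrac14a_j\right)+O(rn)=\tfrac14n+O(\epsilon^{1/2}n).
\]
So the equation $T+2\lambda=\frac12n(1-r)$ defines a number $\lambda\in[0,n]$. Put
\[
z_j=e^{i\langle t,y_j\rangle},\qquad f=\sum_jp_jz_j,\qquad h=\frac1{1-r}\sum_Hp_jz_j,\qquad w=\sum_Mp_jz_j,
\]
and define $g=e^\Psi\prod_jz_j^{a_j}$, where
\begin{align*}
\Psi={}&\sum_j\left[\nu_{j,1}(z_j\bar h-1)+\nu_{j,-1}(\bar z_jh-1)+\nu_{j,3}\left((z_j\bar h)^3-1\right)\right]\\
&+\lambda(|h|^2-1)+\tfrac n2(|w|^2-r^2).
\end{align*}
As a function of $t$, each term of $\Psi$ has the form $\hat\nu(t)-|\nu|$ with $\nu\ge0$. So $g$ is the Fourier transform of an infinitely divisible law. We fix $t$ and show that $|f^n-g|\le C\epsilon$.

\emph{Decay.} Write $h=(1-s)\omega$ with $|\omega|=1$ and $0\le s\le1$. Put $u_j=z_j\bar\omega=e^{i\theta_j}$ with $|\theta_j|\le\pi$, and let $Q=\sum_jm_j\theta_j^2$. The definition of $h$ gives
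\begin{equation}\label{eq:centre}
\sum_Hm_j\sin\theta_j=0,\qquad\sum_Hm_j(1-\cos\theta_j)=n(1-r)s,\qquad s\le Q/n.
\end{equation}
We have $-\re\Psi\ge\sum_j\nu_{j,1}(1-|h|\cos\theta_j)$, and
\[
1-|f|^2\ge\sum_{l\in H}\sum_jp_lp_j(1-\re z_j\bar z_l)=(1-r)\sum_jp_j(1-|h|\cos\theta_j).
\]
By \eqref{eq:elem}, both $|g|$ and $|f|^n$ are at most $e^{-cQ}$. Put $\mathcal E=\epsilon(1+Q)^2$. If $\mathcal E>1$, then $|f^n-g|\le2\mathcal Ee^{-cQ}\le C\epsilon$. From now on let $\mathcal E\le1$.

\emph{Expansion of $f^n$.} Put $S=\sum_Mp_j\sin\theta_j$. By the Cauchy--Schwarz inequality, $|S|\le\sqrt{rQ/n}\le\epsilon\sqrt Q$. By \eqref{eq:centre}, $f=\omega(1+V)$ with
\[
V=\sum_jp_j(u_j-1)=iS+O(Q/n),\qquad|V|\le\tfrac12.
\]
It follows from \eqref{eq:sizes} that $nV^2=-nS^2+O(\mathcal E)$ and $n|V|^3=O(\mathcal E)$. Hence
\begin{equation}\label{eq:target}
f^n=\omega^n\exp\Big(\sum_jm_j(u_j-1)+\tfrac n2S^2+O(\mathcal E)\Big).
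\end{equation}

\emph{Expansion of $g$.} The $a_j$ are integers with sum $n$, so $\prod_jz_j^{a_j}=\omega^n\exp(i\sum_ja_j\theta_j)$. The first line of $\Psi$ equals $\sum_{j,k}\nu_{j,k}(u_j^k(1-s)^{|k|}-1)$. Together with $\lambda(|h|^2-1)$ it gives
\begin{equation}\label{eq:first}
\sum_{j,k}\nu_{j,k}(u_j^k-1)-s(T+2\lambda)-s\sum_{j,k}|k|\nu_{j,k}(u_j^k-1)+O(ns^2).
\end{equation}
We have $u_j^k-1=ik\sin\theta_j+O(\theta_j^2)$. Thus, in the last sum, the indices in $H$ contribute $O(Q+d)$, by \eqref{eq:centre} and because $\nu_{j,k}=c_km_j+O(1)$. The indices in $M$ contribute $O(\sum_Mm_j|\theta_j|)=O(\sqrt{nrQ})$. By \eqref{eq:sizes} and $s\le Q/n$, the last two terms of \eqref{eq:first} are therefore $O(\mathcal E)$. The second term is
\begin{equation}\label{eq:second}
-s(T+2\lambda)=\tfrac12\sum_Hm_j(\cos\theta_j-1).
\end{equation}
By \eqref{eq:aj}, $\sum_ja_j\theta_j^4\le3\epsilon Q^2$. So \eqref{eq:trade} and \eqref{eq:centre} yield
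\begin{align}
&i\sum_ja_j\theta_j+\sum_{j,k}\nu_{j,k}(u_j^k-1)=\sum_jm_j\left[\alpha_j(u_j-1)-\beta_j(\bar u_j-1)\right]+O(\mathcal E)\nonumber\\
&\quad=\tfrac12\sum_Hm_j(\cos\theta_j-1)+\sum_Mm_j\left[(u_j-1)-r(\cos\theta_j-1)\right]+O(\mathcal E).\label{eq:third}
\end{align}
Finally, $w\bar\omega=r+\sum_Mp_j(\cos\theta_j-1)+iS$, whence
\begin{equation}\label{eq:fourth}
\tfrac n2(|w|^2-r^2)=r\sum_Mm_j(\cos\theta_j-1)+\tfrac n2S^2+O(Q^2/n).
\end{equation}
Adding \eqref{eq:second}, \eqref{eq:third} and \eqref{eq:fourth}, and using \eqref{eq:centre} once more, we see that $g$ also has the form \eqref{eq:target}. Consequently $|f^n-g|\le C\mathcal E|g|\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For the upper bound we may assume, by Proposition \ref{pro:basic}, that $\epsilon=(d/n)^{2/3}$ is small. The atoms of $F$ with $np_j<\epsilon^{-1/2}$ have total mass at most $\epsilon$. Let $F_1$ be $F$ conditioned on the other atoms. Proposition \ref{pro:upper} applies to $F_1$, and Lemma \ref{lem:rare} gives $\Delta_\chi(F^n)\le\Delta_\chi(F_1^n)+C\epsilon\le C\epsilon$.

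If $n\ge1/\delta$, the lower bound follows from Proposition \ref{pro:lower}, applied with $\min\{d-1,\lfloor\delta n\rfloor\}$ in place of $d$. For each of the finitely many remaining $n$ we have $\Delta_\chi(\Bin(n,1/2))>0$, because $\mathcal D$ is weakly closed and does not contain $\Bin(n,1/2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

The number $1/e$ enters through the following known anti-concentration bound (compare \cite{FKS}). We include the short proof.

\begin{lem}\label{lem:e}
If $\nu$ is a finite measure on $\R$ and $b\ne0$, then $\CP(\nu)\{b\}\le1/e$.
\end{lem}

\begin{proof}
By symmetry let $b>0$. After conditioning on the negative jumps we may assume that all jumps are positive. Let $J$ be their Poisson number and $S_k$ the random walk with their common law. This walk visits $b$ at most once, and $\PP[J=k]\le k^ke^{-k}/k!\le1/e$ for $k\ge1$. Hence $\sum_{k\ge1}\PP[J=k]\PP[S_k=b]\le1/e$.
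\end{proof}

To apply Baire's theorem we need lower bounds which survive weak perturbations. The difficulty is that drifts and jumps of the approximants may escape to infinity and still cancel each other. We therefore keep track of atoms in a larger group.

Fix a free ultrafilter $\U$ on the positive integers. Let $\mathcal V$ be the space of real sequences $x=(x_k)$ modulo those with $\lim_\U x_k=0$. It is a vector space over $\Q$ which contains $\R$ as the constant sequences. For a sequence $\sigma=(\sigma_k)$ of positive measures on $\R$ with bounded masses, put
\[
\sigma^\sharp\{x\}=\lim_{r\downarrow0}\lim_\U\sigma_k([x_k-r,x_k+r]),\qquad x\in\mathcal V.
\]
This defines a discrete measure on $\mathcal V$ of mass at most $\lim_\U|\sigma_k|$, which depends additively on $\sigma$. If $\sigma_k$ converges weakly, $\sigma^\sharp$ is the discrete part of the limit.

\begin{lem}\label{lem:sharp}
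Let $\sigma,\tau$ be two such sequences. Then $(\sigma\tau)^\sharp=\sigma^\sharp\tau^\sharp$. Moreover, for every countable subgroup $G$ of $\mathcal V$ and every character $\gamma$ of $G$,
\begin{equation}\label{eq:sharpFejer}
\Big|\sum_{x\in G}\gamma(x)\left(\sigma^\sharp\{x\}-\tau^\sharp\{x\}\right)\Big|\le\lim_\U\sup_t|\hat\sigma_k(t)-\hat\tau_k(t)|.
\end{equation}
\end{lem}

\begin{proof}
We may assume that all masses are at most $1$. The inequality $(\sigma\tau)^\sharp\ge\sigma^\sharp\tau^\sharp$ follows by considering finitely many pairs of atoms. For the converse, fix $\eta,r>0$ and let $x^1,\dots,x^L$ be the points where $\sigma^\sharp$ exceeds $\eta$. Let $\sigma_k'$ be the restriction of $\sigma_k$ to $\bigcup_l[x_k^l-r,x_k^l+r]$, and put $\sigma_k''=\sigma_k-\sigma_k'$. All atoms of $(\sigma'')^\sharp$ are at most $\eta$.

We claim that one of the sets
\[
U_m=\left\{k\ge m:\sup_y\sigma_k''([y-1/m,y+1/m])>2\eta\right\}
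\]
is not in $\U$. Otherwise, choose for each $k\in U_1$ a witness $y_k$ for the largest $m$ with $k\in U_m$. This $m$ tends to infinity along $\U$, so $(y_k)$ would be an atom of mass at least $2\eta$. The claim implies that all atoms of $(\sigma''\tau)^\sharp$ are at most $2\eta$. On the other hand,
\[
(\sigma'\tau)^\sharp\{z\}\le\sum_l\lim_\U\sigma_k([x_k^l-r,x_k^l+r])\,\tau_k([z_k-x_k^l-2r,z_k-x_k^l+2r]).
\]
Letting $r\downarrow0$ and then $\eta\downarrow0$ gives $(\sigma\tau)^\sharp\{z\}\le(\sigma^\sharp\tau^\sharp)\{z\}$.

The mean of $e^{-itx_k}\hat\sigma_k(t)$ over $[-T,T]$ is $\int\frac{\sin T(y-x_k)}{T(y-x_k)}\,d\sigma_k(y)$. If we take $\lim_\U$ and then let $T\to\infty$, it tends to $\sigma^\sharp\{x\}$. With this iterated mean, and with the kernels $\prod_jK_M(\alpha_j-tg_{j,k})$ built from representatives of a basis, the proof of Lemma \ref{lem:Fejer} gives \eqref{eq:sharpFejer}.
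\end{proof}

\begin{lem}\label{lem:structure}
Every sequence of infinitely divisible laws on $\R$ has a subsequence $D=(D_k)$ for which $D^\sharp=w\,\delta_a\CP(\nu)$, where $0\le w\le1$, $a\in\mathcal V$, and $\nu$ is a finite discrete measure on $\mathcal V$.
\end{lem}

\begin{proof}
Let $K_k$ be the Khintchine measure of $D_k$. It consists of the Gaussian variance placed at $0$ and of $x^2/(1+x^2)$ times the L\'evy measure. The concentration inequality for infinitely divisible laws (\cite[Chapter III]{Pe}) gives $\sup_xD_k([x,x+1])\le C|K_k|^{-1/2}$. So if $|K_k|\to\infty$ along a subsequence, we may take $w=0$.

Otherwise pass to a subsequence along which $K_k$ converges vaguely. Choose $R_k\to\infty$ so slowly that the restrictions of $K_k$ to $[-R_k,R_k]$ converge weakly. Then $D_k=\delta_{b_k}D_k'\CP(\nu_k)$, where $D_k'$ converges weakly to some $D'\in\mathcal D$ and the masses $|\nu_k|$ are bounded. Each factor has an image of the required form. For $D_k'$ this image is the discrete part of $D'$, and Doeblin's theorem applies. For $\CP(\nu_k)$, apply Lemma \ref{lem:sharp} to the terms of the exponential series, which converges uniformly in $k$. A last application of Lemma \ref{lem:sharp} multiplies the three images.
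\end{proof}

\begin{pro}\label{pro:stable}
Let $F$ be the uniform law on $d\ge3$ reals $\xi_1,\dots,\xi_d$ which are linearly independent over $\Q$. If the laws $\mu_k$ converge weakly to $F^n$, then
\[
\liminf_k\Delta_\chi(\mu_k)\ge(1-2/d)^n,\qquad\liminf_k\Delta_v(\mu_k)\ge1-1/e-n/d.
\]
\end{pro}

\begin{proof}
Let $\rho\in\{\chi,v\}$. After passing to a subsequence, we have $D_k\in\mathcal D$ such that $\rho(\mu_k,D_k)$ tends to the lower limit $\kappa$ in question and $D^\sharp=w\,\delta_a\CP(\nu)$. Note that $\mu^\sharp=F^n$. Let $G\subset\mathcal V$ be the rational span of $a$, the $\xi_j$ and the atoms of $\nu$. It is countable. Choose $\Q$-linear maps $\ell_j:G\to\Q$ with $\ell_j(\xi_j)=1$ and $\ell_j(\xi_l)=0$ for $l\ne j$.

If $\ell_j(a)\ne0$ for some $j$, put $\ell=\ell_j$, $b=0$ and $p=1/d$. Otherwise put $\ell=\sum_j\ell_j$, $b=n$ and $p=0$. In both cases $\ell(a)\ne b$, and $\ell-b$ has the law $\Bin(n,p)$ under $F^n$.

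Suppose that $\rho=v$. Let $A$ be the finite set of atoms of $F^n$ at which $\ell=b$. Testing $\mu_k-D_k$ on small neighbourhoods of $A$ gives $\kappa\ge F^n(A)-D^\sharp(A)$. Here $F^n(A)\ge1-n/d$, and $D^\sharp(A)\le1/e$ by Lemma \ref{lem:e}, applied to the image of $\nu$ under $\ell$.

Suppose that $\rho=\chi$. Taking $\gamma=e^{is\ell}$ in \eqref{eq:sharpFejer}, we get for every real $s$
\[
\left|(1-p+pe^{is})^n-w\exp\Big(is(\ell(a)-b)+\int(e^{is\ell}-1)\,d\nu\Big)\right|\le\kappa.
\]
The first term has modulus at least $(1-2/d)^n$ and a bounded continuous argument. The exponential has a continuous argument which differs from $s(\ell(a)-b)$ by a bounded amount. So the two arguments differ by $\pi$ for some $s$, and $\kappa\ge(1-2/d)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For $n,m\ge1$, let $O_{n,m}$ be the interior of the set of laws $F$ on $[-1,1]^N$ with
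\[
\Delta_\chi(F^n)>1-1/m\qquad\text{and}\qquad\Delta_v(F^n)>1-1/e-1/m.
\]
By Propositions \ref{pro:basic} and \ref{pro:stable}, $O_{n,m}$ contains every uniform law on more than $2nm$ points whose first coordinates are linearly independent over $\Q$. Such laws are dense. The space of laws on the cube is compact and metrizable, so $\bigcap_{n,m}O_{n,m}$ is a dense $G_\delta$. Proposition \ref{pro:basic} supplies the reverse inequalities.
\end{proof}

\section{Proof of Theorem \ref{thm:TV}}\label{sec:TV}

We need two standard tools. Let $Y$ have the law $\delta_a\CP(\nu)$, let $h(Y)$ be square integrable, and put $\partial_yh(x)=h(x+y)-h(x)$. The Fock space representation and the Poincar\'e inequality for Poisson processes (\cite[Chapter 18]{LP}) give
\begin{equation}\label{eq:var}
\int|\E[\partial_yh(Y)]|^2\,d\nu(y)\le\Var h(Y)\le\int\E\left[|\partial_yh(Y)|^2\right]d\nu(y).
\end{equation}
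Next, let $W$ be a symmetric function of $k$ i.i.d.\ variables and $W'$ any function of the first $k-1$ of them. The Efron--Stein inequality (\cite[Chapter 3]{BLM}) gives
\begin{equation}\label{eq:ES}
\Var W\le k\,\E\left[|W-W'|^2\right].
\end{equation}

Closeness in $\chi$ controls the largest of the errors made in the separate coordinates. The next lemma shows that closeness in $v$ controls the sum of their squares, once a few jumps have been deleted. The deletion is analogous to the removal of outliers in robust mean estimation (see e.g.\ \cite{DKK}).

\begin{lem}\label{lem:robust}
Let $\mu=F_{d,p}^n$, viewed as a law on $\Z^d$, with $m=np\ge1$. Let $f$ and $\tau$ be as in Lemma \ref{lem:drift}. Suppose that $D=\delta_a\CP(\nu)$ lives on $\Z^d$ and that $v(\mu,D)\le\epsilon$, with $\epsilon$ below a suitable absolute constant. Then there is $\nu'\le\nu$ such that $D'=\delta_a\CP(\nu')$ satisfies $v(\mu,D')\le C\epsilon$, and the Fourier transforms $g_j$ of its marginals satisfy
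\[
\sum_{j=1}^d|g_j(t)-f(t)|^2\le C\epsilon\qquad(|t|\le2\tau).
\]
\end{lem}

\begin{proof}
Let $X\sim\mu$ and $Y\sim D$. Put $\delta=10^{-3}$ and $K=\delta^{-1/2}$, and assume that $\epsilon\le\delta/4$. The set $A=\{x:D\{x\}\le2\mu\{x\}\}$ satisfies $\PP[Y\notin A]\le2\epsilon$. Call $y$ \emph{good} if $\PP[Y+y\notin A]\le\delta$, and let $\nu'$ be the restriction of $\nu$ to the good points. By \eqref{eq:var} with $h=1_A$, we have $|\nu-\nu'|\le8\epsilon/\delta^2$. Hence $v(\mu,D')\le C\epsilon$.

Fix $|t|\le2\tau$. Let $M$ be the supremum, over unit vectors $\zeta\in\mathbb C^d$, of
\[
\int\Big|\sum_j\zeta_j(e^{ity_j}-1)\Big|^2d\nu'(y).
\]
It is finite, and we show that $M\le C$. For a unit vector $\zeta$ put
\[
Z(x)=\sum_j\zeta_j(e^{itx_j}-f(t)),\qquad\beta(y)=\E[Z(X+y)]=f(t)\sum_j\zeta_j(e^{ity_j}-1).
\]
For every $x$ we have $\int|\partial_yZ(x)|^2d\nu'(y)\le M$. By \eqref{eq:ES} and \eqref{eq:flarge}, $\Var Z(X+y)\le mt^2\le1$ for every $y$. Chebyshev's inequality and the definition of $A$ now give
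\begin{equation}\label{eq:cheb}
\PP\left[|Z(Y+y)-\beta(y)|>K/2\right]\le2\epsilon+8/K^2\le9\delta.
\end{equation}

First consider good $y$ with $|\beta(y)|>K$. The function $h_1=|Z|1_A$ satisfies $\E[h_1(Y)^2]\le2$. By \eqref{eq:cheb}, $h_1(Y+y)\ge|\beta(y)|/2$ with probability at least $1-10\delta$. Thus $\E[\partial_yh_1(Y)]\ge|\beta(y)|/4-\sqrt2\ge|\beta(y)|/8$, and \eqref{eq:var} yields
\[
\int_{|\beta|>K}|\beta|^2\,d\nu'\le128.
\]

Now let $|\beta(y)|\le K$. Let $h_2$ be $Z$ followed by the nearest point projection onto the disc of radius $2K$, so that $|\partial_yh_2|\le|\partial_yZ|$. By \eqref{eq:cheb}, applied at $y$ and at $0$, we have $\partial_yh_2(Y)=\partial_yZ(Y)$ outside an event of probability at most $18\delta$. Hence
\[
|\E[\partial_yZ(Y)]-\E[\partial_yh_2(Y)]|^2\le72\delta\,\E\left[|\partial_yZ(Y)|^2\right].
\]
Furthermore,
\[
\E[\partial_yZ(Y)]-\beta(y)=\sum_j\zeta_j\left(\E[e^{itY_j}]-f(t)\right)(e^{ity_j}-1),
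\]
and this has squared norm at most $4\epsilon^2M$ in $L^2(\nu')$. With \eqref{eq:var} for $h_2$ we obtain
\[
\int_{|\beta|\le K}|\beta|^2\,d\nu'\le3\left(4K^2+72\delta M+4\epsilon^2M\right).
\]
Add the two bounds and take the supremum over $\zeta$. Since $|f(t)|^2\ge1/2$, the result is $M/2\le C+M/4$, as required.

Let $Y'\sim D'$. By \eqref{eq:var}, $\Var Z(Y')\le M$. Couple $X$ and $Y'$ so that they differ with probability at most $C\epsilon$. Since $\E[Z(X)]=0$, the Cauchy--Schwarz inequality gives
\[
|\E[Z(Y')]|\le\sqrt{C\epsilon}\,\left(1+\sqrt M+|\E[Z(Y')]|\right).
\]
For small $\epsilon$ this means that $|\sum_j\zeta_j(g_j(t)-f(t))|\le C\sqrt\epsilon$ for every unit vector $\zeta$.
\end{proof}

\begin{pro}\label{pro:TVlower}
There is an absolute constant $C_0$ such that, if $C_0\sqrt n\le d\le n/2$ and $p=1/(2d)$, then $\Delta_v(F_{d,p}^n)\ge c\min\{1,d^3/n^2\}$.
\end{pro}

\begin{proof}
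Suppose that $\Delta_v(F_{d,p}^n)<\epsilon$, where $\epsilon$ is below a small absolute constant. Let $D'$ be the approximant supplied by Lemmas \ref{lem:reduce} and \ref{lem:robust}. Lemma \ref{lem:drift}, applied to the sum of the coordinates, gives $\sum_ja_j\ge cn$. Applied to the $j$-th coordinate, with $m=n/(2d)$, it gives $a_j\le Cm^2(\eta_j+p)$, where $\sum_j\eta_j^2\le C\epsilon$. Summing over $j$, we find
\[
d^2/n\le C\left(\sqrt{d\epsilon}+1\right).
\]
If $C_0$ is large, this forces $\epsilon\ge cd^3/n^2$.
\end{proof}

For the upper bound we make the counts independent by Poissonization, give each of them a drift, and then restore their total. The following two lemmas justify the last two steps.

\begin{lem}\label{lem:Hellinger}
Let $m\ge1$, let $a$ be an integer with $|a-m|\le m/10$, and put
\[
\pi=\Poi(m),\qquad\pi_{m,a}=\delta_a\CP\left((m-\tfrac34a)\delta_1+\tfrac38a\,\delta_{-1}+\tfrac1{24}a\,\delta_3\right).
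\]
Then $\pi_{m,a}$ has mean $m$, and $\big(\sum_x\sqrt{\pi\{x\}\pi_{m,a}\{x\}}\big)^2\ge1-C/m^2$.
\end{lem}

\begin{proof}
Write $q_x=\pi_{m,a}\{x\}$. This is the law of $Y=a+U-U'+3U''$, where $U,U',U''$ are independent Poisson variables whose means $\lambda,\lambda',\lambda''$ are comparable to $m$. The variable $Y$ has mean $m$ and fourth central moment $O(m^2)$, so $\PP[Y<0]\le C/m^2$.

The generating function $G(z)=\sum_xq_xz^x$ satisfies
\[
G'-mG=\tfrac a8\,z^{-2}\left((z-1)^4+4(z-1)^3\right)G.
\]
Multiplying the generating function of $U$ by $(z-1)^l$ multiplies its law by a Charlier polynomial $c_l(U)$, for which $\E[c_l(U)^2]=l!\lambda^{-l}$. Multiplying that of $-U'$ by $z^{-2}$ multiplies its law by $U'(U'-1)/\lambda'^2$, which has bounded second moment. So $R_x=(x+1)q_{x+1}-mq_x$ satisfies
\[
R_x/q_x=\tfrac a8\,\E\left[(c_4(U)+4c_3(U))\,U'(U'-1)/\lambda'^2\ \middle|\ Y=x\right].
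\]
Jensen's inequality gives $\sum_xR_x^2/q_x\le C/m$. Now apply the upper bound in \eqref{eq:var} to the law $\pi$ and the function $\sqrt{q_x/\pi\{x\}}$. It yields
\begin{align*}
\PP[Y\ge0]-\Big(\sum_{x\ge0}\sqrt{\pi\{x\}q_x}\Big)^2&\le\sum_{x\ge0}\left(\sqrt{(x+1)q_{x+1}}-\sqrt{mq_x}\right)^2\\
&\le\sum_x\frac{R_x^2}{mq_x}\le\frac C{m^2}.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:cancel}
Let $B=\sum_jb_j\delta_{e_j}$ be a law on some of the unit vectors of $\Z^d$, and let $k$ be an integer with $kb_j\ge\sqrt d$ for all its atoms. Then $v(B^k,B^{k+l}\bar B^l)\le Cl\sqrt d/k$ for all integers $l\ge0$.
\end{lem}

\begin{proof}
By telescoping it suffices to treat $l=1$. Let $X\sim B^k$. The multinomial formula shows that
\[
v(B^k,B^{k+1}\bar B)=\E[(1-W)_+],\qquad W=(k+1)\sum_j\frac{b_j^2}{X_j+1}.
\]
Put $\mu_j=kb_j\ge1$. Then
\[
0\le1-\E[W]=\sum_jb_j(1-b_j)^{k+1}\le\frac1k\sum_j\mu_je^{-\mu_j}\le\frac1k\sum_j\frac1{\mu_j}\le\frac{\sqrt d}k.
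\]
It remains to prove that $\Var W\le Cd/k^2$. Let $X'$ be the sum of the first $k-1$ summands of $X$. If the last summand is $e_j$, adding it to $X'$ decreases $W$ by $\rho_j/k$, where
\[
\rho_j=\frac{k(k+1)b_j^2}{(X_j'+1)(X_j'+2)},\qquad|\rho_j-1|\le\frac{(|X_j'-\mu_j|+2)(\mu_j+X_j'+1)}{(X_j'+1)^2}.
\]
The binomial variable $X_j'$ satisfies $\E[(X_j'-\mu_j)^4]\le C\mu_j^2$ and $\E[(X_j'+1)^{-s}]\le s!\mu_j^{-s}$ for positive integers $s$. Hence $\E[(\rho_j-1)^2]\le C/\mu_j$ by the Cauchy--Schwarz inequality. Now \eqref{eq:ES} gives $\Var W\le k^{-1}\sum_jb_j\E[(\rho_j-1)^2]\le Cd/k^2$.
\end{proof}

\begin{pro}\label{pro:TVupper}
Every $F\in\mathcal P_d(\R^N)$ satisfies $\Delta_v(F^n)\le C(d^3/n^2)^{1/4}$.
\end{pro}

\begin{proof}
We may assume that $\epsilon=(d^3/n^2)^{1/4}$ is small and, by Proposition \ref{pro:basic}, that $F=\sum_jp_j\delta_{e_j}$ on $\Z^d$. Note that $\sqrt{d/n}\le\epsilon$. Put $m_j=np_j$ and $H=\{j:m_j\ge\sqrt d/\epsilon\}$. Write $F=(1-r)B+rL$, where $B=\sum_Hb_j\delta_{e_j}$ and $L$ are the conditional laws on $H$ and on its complement. Then $r\le\epsilon$, and Lemma \ref{lem:cancel} applies to $B$ for all $k\ge n/10$.

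Let $T(x)=\sum_jx_j$. Let $\mathcal K$ be the Markov kernel which sends $\delta_x$ to $\delta_xB^{n-T(x)}$ if $T(x)\le n$, and to $\delta_x\bar B^{T(x)-n}$ otherwise.

\emph{Step 1.} Let $\Pi=\CP(nF)$, the product of the laws $\Poi(m_j)$. It is the mixture of the laws $L^IB^J$, with $I\sim\Poi(nr)$ and $J\sim\Poi(n-nr)$ independent. On the event $I\le9n/10$, which has probability $1-O(r)$, the kernel $\mathcal K$ sends $L^IB^J$ to $L^IB^{n-I+l}\bar B^l$, where $l=(I+J-n)_+$ has mean at most $\sqrt n$. On the other hand, $F^n$ is the mixture of the laws $L^IB^{n-I}$ with $I\sim\Bin(n,r)$, and $v(\Bin(n,r),\Poi(nr))\le r$ by \cite{BH}. So Lemma \ref{lem:cancel} gives $v(F^n,\mathcal K\Pi)\le C\epsilon$.

\emph{Step 2.} Choose $a\in\Z^d$, supported on $H$, with $T(a)=n$ and $|a_j-nb_j|\le1$. On $H$, both $a_j$ and $nb_j$ equal $(1+O(\epsilon))m_j$. Let $\Pi'$ be obtained from $\Pi$ by replacing $\Poi(m_j)$ with $\pi_{m_j,a_j}$ for each $j\in H$. The Hellinger affinity is multiplicative over products, and its square is at most $1-v^2$. By Lemma \ref{lem:Hellinger},
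\[
v(\mathcal K\Pi,\mathcal K\Pi')^2\le v(\Pi,\Pi')^2\le C\sum_Hm_j^{-2}\le C\epsilon^2.
\]

\emph{Step 3.} On $H$ we have $m_j-\frac34a_j\ge\frac15nb_j$ and $\frac38a_j\ge\frac13nb_j$. Therefore
\[
\Pi'=\delta_a\CP(\nu)\CP(\tfrac n5B)\CP(\tfrac n3\bar B),
\]
where $\nu\ge0$ has mass $O(n)$ and lives on the points $e_j,-e_j,3e_j$. The points $-e_j$ carry total mass $\frac38n-\frac13n=\frac1{24}n$. Define $\tilde\nu$ from $\nu$ by replacing $\delta_{e_j}$, $\delta_{-e_j}$, $\delta_{3e_j}$ with $\delta_{e_j}\bar B$, $\delta_{-e_j}B$, $\delta_{3e_j}\bar B^3$, and put
\[
D=\delta_a\CP\left(\tilde\nu+(\tfrac15-\tfrac1{24})nB\bar B\right)\in\mathcal D.
\]
Let $Y$ be the sum of a Poisson process of jumps with intensity $\nu$. Both $D$ and $\mathcal K\Pi'$ are mixtures of the laws
\[
\delta_{a+Y}B^J\bar B^{J+T(Y)}.
\]
For $D$, the exponent $J=J_1$ is the number of negative jumps plus an independent Poisson variable, and $J_1\sim\Poi(n/5)$. For $\mathcal K\Pi'$ it is $J_2=\max\{J_+,J_--T(Y)\}$, where $J_+\sim\Poi(n/5)$ and $J_-\sim\Poi(n/3)$ are independent of each other and of the jumps. Since $T$ has mean $n$ under $\Pi'$, the variable $J_--T(Y)$ has mean $n/5$. Hence $\E[(J_1-n/5)^2]$ and $\E[(J_2-n/5)^2]$ are $O(n)$. By Lemma \ref{lem:cancel},
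\[
v(D,\mathcal K\Pi')\le\PP\left[\min\{J_1,J_2\}<n/10\right]+\frac{C\sqrt d}n\,\E\left[|J_1-J_2|\right]\le C\epsilon.
\]
The three steps together give $v(F^n,D)\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:TV}]
The upper bound is Proposition \ref{pro:TVupper}. If $C_0\sqrt n\le d-1\le n/2$, the lower bound follows from Proposition \ref{pro:TVlower} with $d-1$ in place of $d$. In all other cases
\[
\min\{1,d^3/n^2\}\le C\min\{1,d/n\}\le C\min\{1,(d/n)^{2/3}\},
\]
and it follows from Theorem \ref{thm:rate} and $\chi\le2v$.
\end{proof}

\end{document}
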